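# An additive measure of unextendibility and non-asymptotic quantum capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaur, Das, Wilde, and Winter bounded the non-asymptotic quantum capacity by a family of inequalities, one for each extendibility order $k$. For finite-dimensional channels and states, and protocols with forward classical communication, we give one semidefinite programming bound that implies the whole family. Complex interpolation then yields a single-letter quantity $U$ such that $n$ channel uses produce at most $nU+O(\sqrt n)$ ebits or secret bits at any fixed error below one. This remains true with a free $k$-extendible side channel of any finite size if the error is below $1-1/k$, although not with arbitrary $k$-extendible post-processing. The quantity $U$ is additive, vanishes exactly on antidegradable channels, and equals the quantum capacity on degradable channels. It never exceeds the squashed entanglement or any bound from a degradable extension. For channels, it is approximated within $\delta$ by a semidefinite program of size polynomial in the dimensions and $1/\delta$. We deduce that the symmetric-side-channel capacity of the qubit depolarizing channel is $O((1-4p)^{3/2})$ as $p\uparrow1/4$. We also show that a $k$-extendible channel with $k\ge3$, assisted by forward classical communication, transmits only $O(\log n)$ qubits at any fixed error below one.

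## I. Introduction

How much entanglement can a sender Alice establish with a receiver Bob by using a noisy channel $\mathcal N$ a given number of times? Many upper bounds remain valid when classical communication is free in both directions. Such bounds miss the no-cloning obstruction that arises when messages travel only from Alice to Bob (1W-LOCC).

Kaur, Das, Wilde, and Winter captured this obstruction with $k$-extendible states. By their main theorem [1, Theorem 2], producing a maximally entangled state of Schmidt rank $M$ with fidelity at least $1-\varepsilon$ from one use of $\mathcal N$ requires

$$
-\log c_{M,k}\le\sup_{\psi_{RA}}E_k^\varepsilon(R;B)_{\mathcal N(\psi)},\qquad c_{M,k}:=\frac1k+\Big(1-\frac1k\Big)\frac1M. \tag{1}
$$

Here $E_k^\varepsilon$ is the hypothesis testing divergence from the $k$-extendible states. The inequality says nothing once its right side reaches $\log k$. One must therefore search over $k$, and no single-letter bound on the rate results.

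In this paper we remove both limitations, for finite-dimensional systems. We work with the joint state of Bob and the environment, and obtain three results.

1. **A one-shot bound.** For 1W-LOCC protocols, one semidefinite program, which does not involve $k$, implies (1) for every $k$ (Theorem 1). The gain can be exponential: for an erasure channel at a fixed large error, (1) permits $\log M$ linear in the number $n$ of uses, while the new bound forces $\log M=O(\log n)$.

2. **A single-letter bound.** We define a measure of unextendibility $U$ and prove
$$\log M\le nU(\mathcal N)+5\sqrt{n|B|\ell}+\ell,$$
where $|B|$ is the output dimension and $\ell=-\log(1-\varepsilon)$ (Theorem 2). If a $k$-extendible side channel is free and $\varepsilon<1-1/k$, the same holds with $\ell=-\log(1-\frac{k}{k-1}\varepsilon)$. The quantity $U(\mathcal N)$ is additive, is approximated by semidefinite programs of polynomial size, and equals the capacity of every degradable or antidegradable channel.

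3. **A logarithmic bound.** For $k$-extendible channels with $k\ge3$, 1W-LOCC protocols satisfy $\log M=O(\log n)$ at every fixed $\varepsilon<1$ (Theorem 3). This order cannot be improved in general.

All three also bound secret key. Inequality (1) additionally covers arbitrary $k$-extendible post-processing and infinite-dimensional channels, and we do not improve it in those settings. Remark 1 shows that no analogue of Theorem 2 exists in the first of them.

Section II collects background, and Section III introduces $U$. Section IV proves the two main bounds. Section V treats examples, Section VI treats $k$-extendible channels, and Section VII lists open questions. The Appendix explains how to compute $U$.

*Note on related work.* Inequality (1) was extended to secret key in [2]. Exponential strong converses are now known for degradable and antidegradable channels [3, 4] and for all finite-dimensional channels [5, 6]. The general results are stated in terms of regularized capacities, so the problem of bounding those capacities by computable quantities remains.

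Two standard single-letter bounds are degradable extensions [7–9] and squashed entanglement [10]. Each involves a nonconvex optimization over auxiliary systems of unbounded size. We show that $U$ is at most the optimum of each, and we know of no earlier efficiently computable capacity bound with this property. We do not claim that $U$ lies below the bounds from Rains-type quantities [11] or approximate degradability [12].

Several ideas come from earlier work. Kondra et al. [3] compare decoders placed on the receiver and on the environment. Beigi and Tomamichel [6] approximate the projector onto the Stinespring image by operators of small norm across that cut. The endpoint $w_1$ of our interpolation scale is the root fidelity underlying the unextendible entanglement of Wang, Wang, and Wilde [13]. Complex interpolation is used for entropy inequalities in [14], and the isometries in Proposition 3(a) are those of Lin, Kim, and Hsieh [15].

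## II. Preliminaries

### A. States, channels, and $k$-extendibility

All systems are finite dimensional, and logarithms and entropies $H$ are in base two. We write $\|\cdot\|$ for the operator norm, $\mathbb F$ for a swap, and $\Gamma$ for the transpose on Bob's systems. Powers of positive operators are taken on their supports. For positive operators, $F(\rho,Z)=\|\sqrt\rho\sqrt Z\|_1^2$. The maximally entangled state of Schmidt rank $M$ is $\Phi^M$.

Given $\rho_{AB}$, we write $\rho_{BE}$ for the marginal of a purification $|\psi\rangle_{ABE}$. Given a channel $\mathcal N_{A\to B}$, we write $V:A\to BE$ for a Stinespring isometry and put $\Pi=VV^\dagger$.

A state $\sigma_{AB}$ is *$k$-extendible* if it is a marginal of a state on $AB_1\cdots B_k$ that is invariant under permutations of the $B_i$. A channel from Alice to Bob is $k$-extendible if all its outputs $\mathcal N(\psi_{RA})$ are. The two-extendible channels are the antidegradable ones. A state is *degradable* if a channel on $B$ maps $\rho_{AB}$ to $\rho_{AE}$. A degradable channel has degradable outputs on pure inputs.

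The quantity $E_k^\varepsilon(A;B)_\rho$ is the infimum of $D_h^\varepsilon(\rho\|\sigma)$ over $k$-extendible $\sigma$, where [16]

$$
\begin{aligned}
2^{-D_h^\varepsilon(\rho\|\sigma)}&=\min\{\operatorname{Tr}\Lambda\sigma:0\le\Lambda\le I,\ \operatorname{Tr}\Lambda\rho\ge1-\varepsilon\}\\
&=\sup_{\mu>0}\{\mu(1-\varepsilon)-\operatorname{Tr}(\mu\rho-\sigma)_+\}.
\end{aligned}\tag{2}
$$

We also need the implication

$$
\pm Z_{BE}\le Y_{BE}\quad\Longrightarrow\quad\pm Z^\Gamma\le I_B\otimes Y_E. \tag{3}
$$

The maps $\mathcal W_\pm(X)=I\operatorname{Tr}X\pm X^T$ on $B$ are completely positive, since their Choi operators are $I\pm\mathbb F$. Then (3) follows from $\mathcal W_+(Y\pm Z)+\mathcal W_-(Y\mp Z)=2(I\otimes Y_E\pm Z^\Gamma)$.

### B. Complex interpolation

Consider two norms on a finite-dimensional complex space. Let $T$ be a function into this space that is bounded and continuous on the strip $0\le\operatorname{Re}z\le1$ and analytic inside. Call $T$ *admissible* if its first norm is at most one on $\operatorname{Re}z=0$ and its second norm is at most one on $\operatorname{Re}z=1$.

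For $0<\theta\le1$, the *interpolation norm* of $X$ is the infimum of $c>0$ such that $X=cT(\theta)$ for an admissible $T$. At $\theta=1$ it is the second norm. We use two standard facts [17, Sections 1.1 and 4.5].

* **Three lines.** Let a scalar function $g$ be bounded and continuous on $0\le\operatorname{Re}z\le\theta$ and analytic inside. If $|g|\le m_0$ on the left edge and $|g|\le m_1$ on the right edge, then $|g(s\theta)|\le m_0^{1-s}m_1^s$ for $0\le s\le1$.
* **Calderón duality.** The dual of the interpolation norm equals the interpolation norm of the two dual norms.

## III. Framework for quantifying unextendibility

### A. The swap norm

A state is two-extendible when its purification can be chosen invariant under an exchange of $B$ with part of the environment. The following norm measures the cost of writing an operator as such an exchange.

**Definition 1.** For an operator $T$ on $BE$, let

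$$
\|T\|_{\rm sw}:=\inf\{\|K\|\|L\|:\ T=K^\dagger\mathbb F_{BB'}L\},
$$

where $K,L:E\to B'C$, $B'\simeq B$, and $C$ is arbitrary.

Write $K=\sum_b|b\rangle\otimes K_b$, and likewise for $L$. The factorization says that $\langle b|T|b'\rangle=K_{b'}^\dagger L_b$. Equivalently, $T^\Gamma=\hat K^\dagger\hat L$, where $\hat K=\sum_b\langle b|\otimes K_b$ satisfies $\operatorname{Tr}_B\hat K^\dagger\hat K=K^\dagger K$. Thus $\|T\|_{\rm sw}\le1$ exactly when there are $Y_0,Y_1$ with

$$
\begin{pmatrix}Y_0&T^\Gamma\\(T^\Gamma)^\dagger&Y_1\end{pmatrix}\ge0,\qquad \operatorname{Tr}_BY_0\le I,\quad\operatorname{Tr}_BY_1\le I. \tag{4}
$$

This is Watrous's program [18] for the diamond norm of the map from $E$ to $B$ with Choi operator $T^\Gamma$. Hence $\|\cdot\|_{\rm sw}$ is a norm, the infimum is attained, and

$$
\|T\|_{\rm sw}=\max_{\|\alpha\|_2,\|\beta\|_2\le1}\|\alpha_E\,T^\Gamma\beta_E\|_1. \tag{5}
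$$

**Lemma 1.**

(a) If $E=E_1E_2$, then $\|Y_{BE_1}Y'_{BE_2}\|_{\rm sw}^2\le\|\operatorname{Tr}_BY^\dagger Y\|\,\|\operatorname{Tr}_BY'Y'^\dagger\|$.

(b) $\|T\|\le\|T\|_{\rm sw}=\|T^\dagger\|_{\rm sw}\le|B|\,\|T\|$.

(c) The swap norm and its dual are submultiplicative on tensor products.

(d) The swap norm does not increase under $T\mapsto(a_1\otimes e_1)^\dagger T(a_2\otimes e_2)$, for contractions $a_i:\tilde B\to B$ and $e_i:\tilde E\to E$.

(e) The swap norm does not increase when a tensor factor of $B$ is reassigned to $E$.

*Proof.* (a) In terms of blocks with respect to a basis of $B$, take $L_b=\sum_c|c\rangle\otimes Y_{bc}$ and $K_b=\sum_c|c\rangle\otimes(Y'_{cb})^\dagger$. Blocks of $Y$ commute with blocks of $Y'$, so $K_{b'}^\dagger L_b=\langle b|YY'|b'\rangle$. Also $L^\dagger L=\operatorname{Tr}_BY^\dagger Y$ and $K^\dagger K=\operatorname{Tr}_BY'Y'^\dagger$.

(b) The first two relations follow from the definition. The last is (a) with $E_1$ trivial and $Y=I$.

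(c) Factorizations can be tensored. By (5), the dual unit ball is the convex hull of the operators $(\beta X\alpha)^\Gamma$ with $\|X\|,\|\alpha\|_2,\|\beta\|_2\le1$. This family is closed under tensor products.

(d) Absorb all four contractions into $K$ and $L$, using

$$
(a_1^\dagger\otimes I)\,\mathbb F\,(a_2\otimes I)=(I\otimes a_2)\,\mathbb F\,(I\otimes a_1^\dagger). \tag{6}
$$

(e) Absorb the swap of the reassigned factor into $L$. ∎

**Lemma 2.** A $k$-extendible state $\sigma_{AB}$ has a purification for which $\sigma_{BE}$ is supported on a projector $P$ with

$$
P=\frac1kI+\Big(1-\frac1k\Big)N,\qquad\|N\|_{\rm sw}\le1. \tag{7}
$$

A $k$-extendible channel has a Stinespring isometry with $\Pi\le P$ for such a $P$.

*Proof.* The canonical purification of a symmetric extension lives on $A\bar AD_1\cdots D_k$, where $D_i=B_i\bar B_i$. It is invariant under permutations of the $D_i$. Let $P$ symmetrize all the $D_i$, and let $S$ symmetrize $D_2,\dots,D_k$. Decomposing the symmetric group into cosets gives

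$$
P=\frac1kS\Big(I+\sum_{j\ge2}\mathbb F_{D_1D_j}\Big)S=\frac1kS+\Big(1-\frac1k\Big)S\,\mathbb F_{B_1B_2}\mathbb F_{\bar B_1\bar B_2}S.
$$

Take $B=B_1$ and $E=\bar A\otimes\bar B_1\otimes\operatorname{ran}S$. The last operator has the form in Definition 1 with isometries $K,L$. For a channel, apply this to its Choi state, for which $\sigma_{BE}=\Pi/|A|$. ∎

### B. Interpolated unextendibility

**Definition 2.** A *witness* is an admissible function for the operator norm and the swap norm, so that

$$
\|T(it)\|\le1,\qquad\|T(1+it)\|_{\rm sw}\le1\qquad(t\in\mathbb R).
$$

We denote the interpolation norm by $\|\cdot\|_{[\theta]}$ and its dual by $w_\theta(Y)=\sup_T|\operatorname{Tr}YT(\theta)|$.

By Lemma 1(b) and three lines, a witness is a contraction throughout the strip. If $T(z)$ is a witness, so is $T(\bar z)^\dagger$. Taking Hermitian parts therefore does not increase $\|\cdot\|_{[\theta]}$.

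**Lemma 3.** Both $\|\cdot\|_{[\theta]}$ and $w_\theta$ are submultiplicative on tensor products. For $0<s\le1$,

$$
w_{s\theta}(Y)\le\|Y\|_1^{1-s}w_\theta(Y)^s,\qquad\|X\|_{[s\theta]}\le\|X\|^{1-s}\|X\|_{[\theta]}^s. \tag{8}
$$

*Proof.* By Lemma 1(c), tensor products of admissible functions are admissible, both for our pair of norms and for the dual pair. With Calderón duality, this gives the first claim.

Vertical translates of witnesses are witnesses. Three lines applied to $\operatorname{Tr}YT(z)$ therefore gives the first inequality in (8). By duality, $\|X\|_{[\theta]}$ is the supremum of $|\operatorname{Tr}XY(\theta)|$ over functions $Y$ admissible for the dual pair. The same argument then gives the second inequality. ∎

**Definition 3.** The *interpolated unextendibility* of a state and of a channel are

$$
U(A;B)_\rho:=\sup_{0<\theta\le1}-\frac1\theta\log w_\theta(\rho_{BE}),\qquad U(\mathcal N):=\sup_{\psi_{RA}\text{ pure}}U(R;B)_{\mathcal N(\psi)}.
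$$

By Lemma 1(d), neither the choice of purification nor an isometry on $B$ affects the value. By (8), the supremum over $\theta$ is the limit as $\theta\downarrow0$. The witness $|B|^{-z}I$ gives $|B|^{-\theta}\le w_\theta(\rho_{BE})\le1$, so $0\le U\le\log|B|$. More generally, for any witness $T$,

$$
\operatorname{Tr}\rho_{BE}T(\theta)=1-u\theta\ln2+o(\theta)\quad\Longrightarrow\quad U(A;B)_\rho\le u. \tag{9}
$$

The next lemma is the main technical step. It shows that compressing by a joint operator on $BE$ costs only $O(\theta^2)$ in the logarithm of the norm.

**Lemma 4.** If $0\le\Lambda\le I$ on $BE$, then $\|\Lambda X\Lambda\|_{[\theta]}\le(1+4\theta|B|)^\theta\|X\|_{[\theta]}$.

*Proof.* Put

$$
b(z)=\frac{z-\theta}{z+\theta},\qquad\Lambda(z)=\Lambda+b(z)(I-\Lambda).
$$

Since $|b|\le1$ on the strip, $\Lambda(z)$ is a contraction there. Moreover $\Lambda(\theta)=\Lambda$, and $\|\Lambda(z)-I\|\le2\theta$ on $\operatorname{Re}z=1$.

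Let $T$ be a witness. On that line, $\|\Lambda(z)T(z)\Lambda(z)-T(z)\|\le4\theta$. Lemma 1(b) then bounds the swap norm of $\Lambda(z)T(z)\Lambda(z)$ by $1+4\theta|B|$. Hence $(1+4\theta|B|)^{-z}\Lambda(z)T(z)\Lambda(z)$ is a witness, and evaluating it at $\theta$ proves the claim. ∎

For a channel, the minimax theorem gives

$$
\lambda_\theta:=\min_{\xi_A}w_\theta(V\xi V^\dagger)=\max_{X=X^\dagger,\ \|X\|_{[\theta]}\le1}\lambda_{\min}(V^\dagger XV), \tag{10}
$$

where $\xi$ ranges over states. Put $U_\theta(\mathcal N)=-\frac1\theta\log\lambda_\theta$.

**Proposition 1.** For $0<\theta\le1$,

$$
U_\theta(\mathcal N)\le U(\mathcal N)\le\frac1\theta\log\|\Pi\|_{[\theta]}\le U_\theta(\mathcal N)+\log(1+4\theta|B|). \tag{11}
$$

*Proof.* The first inequality follows from the definitions. For the second, (8) gives

$$
1=\operatorname{Tr}[\Pi V\xi V^\dagger]\le w_{s\theta}(V\xi V^\dagger)\,\|\Pi\|_{[\theta]}^s.
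$$

Take logarithms, divide by $s\theta$, let $s\downarrow0$, and optimize over $\xi$.

For the third, let $X$ be optimal in (10) and set $\Lambda=\sqrt{\lambda_\theta}\,(\Pi X\Pi)^{-1/2}$. Then $0\le\Lambda\le I$ and $\Lambda X\Lambda=\lambda_\theta\Pi$, so Lemma 4 applies. ∎

### C. Properties of the interpolated unextendibility

A 1W-LOCC channel acts on a purification in three steps.

1. Alice applies an isometry $\sum_yV_y\otimes|y\rangle_Y|y\rangle_{Y'}$, with $V_y:A\to A_1A_2$. Bob receives $Y$, and the environment receives $A_2Y'$.
2. Bob applies an isometry $W$.
3. Bob passes a tensor factor to the environment.

After step 1, the marginal on $BE$ is unchanged, and the state is supported on $\Delta=\sum_y|yy\rangle\langle yy|_{YY'}$.

**Proposition 2.**

(a) $U(A;B)_\rho$ does not increase under 1W-LOCC. Consequently $U(\mathcal D\circ\mathcal M\circ\mathcal E)\le U(\mathcal M)$ for channels.

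(b) $U$ is additive on tensor products of states and of channels.

(c) $U$ vanishes exactly on two-extendible states and on antidegradable channels.

*Proof.* (a) The choice $K_y=L_y=|y\rangle\langle y|$ shows that $\|\Delta\|_{\rm sw}\le1$. Replace a witness $T$ by $T\otimes\Delta\otimes I_{A_2}$ in step 1, conjugate it by $W$ in step 2, and leave it unchanged in step 3. By Lemma 1(c)–(e) it remains a witness, and its expectation is preserved. The channel statement follows by purifying the output of $\mathcal E$ on Alice's side.

(b) Since $w_\theta$ and its dual are both submultiplicative, $w_\theta$ is multiplicative. This gives additivity for states, and superadditivity for channels. By (11), $U(\mathcal N)=\lim_{\theta\downarrow0}\frac1\theta\log\|\Pi\|_{[\theta]}$, which is subadditive by Lemma 3.

(c) For a two-extendible state, the operator $N$ of Lemma 2 is a constant witness with expectation one, so $U=0$.

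Conversely, $U=0$ implies $w_1(\rho_{BE})=1$. There are then contractions $K,L$ with $\langle\psi|K^\dagger\mathbb FL|\psi\rangle=1$. Hence $K|\psi\rangle=\mathbb FL|\psi\rangle$ and $K^\dagger K|\psi\rangle=L^\dagger L|\psi\rangle=|\psi\rangle$. The $AB$ and $AB'$ marginals of $L|\psi\rangle$ therefore both equal $\rho$. Averaging over the swap gives a symmetric extension. The channel statement follows. ∎

**Proposition 3.**

(a) $U(A;B)_\rho\le\frac12I(A;B|E_1)$ for every extension $\rho_{ABE_1}$. Thus $U$ is at most the squashed entanglement, for states and for channels.

(b) If $\rho_{AB}$ is degradable, then $U(A;B)_\rho\le H(B)-H(AB)$.

*Proof.* (a) Purify the extension with $E_2$, and set

$$
T(z)=\big(\rho_{BE_1}^{z/2}\rho_{E_1}^{-z/2}\big)\big(\rho_{E_2}^{-z/2}\rho_{BE_2}^{z/2}\big).
$$

On $\operatorname{Re}z=0$ every factor is a contraction. On $\operatorname{Re}z=1$, both partial traces in Lemma 1(a) are projectors. So $T$ is a witness. At $z=0$ every factor fixes the purification, and differentiation gives (9) with

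$$
u=\tfrac12[H(B|E_1)+H(B|E_2)]=\tfrac12I(A;B|E_1).
$$

(b) After an isometry on $B$, we may assume $B=E'G$ with $\rho_{AE'}=\rho_{AE}$. The vectors $|\psi\rangle$ and $\mathbb F_{E'E}|\psi\rangle$ have the same $AE$ marginal. Hence $W\mathbb F_{E'E}|\psi\rangle=|\psi\rangle$ for a unitary $W$ on $B$. Set

$$
T(z)=\rho_B^{z/2}\rho_E^{-z/2}\,W\mathbb F_{E'E}\,\rho_B^{z/2}\rho_E^{-z/2}=a\,\mathbb F_{E'E}\,a',
$$

where $a=\rho_B^{z/2}W\rho_{E'}^{-z/2}$ and $a'=\rho_{E'}^{-z/2}\rho_B^{z/2}$ act on $B$. This is a contraction on $\operatorname{Re}z=0$.

Let $J_g=I_{E'}\otimes|g\rangle_G$. By (6), $T=K^\dagger\mathbb F_{BB'}L$ with

$$
L=\sum_gaJ_g\otimes|g\rangle_C,\qquad K=\sum_ga'^\dagger J_g\otimes|g\rangle_C.
$$

Here $L^\dagger L=\operatorname{Tr}_Ga^\dagger a$ and $K^\dagger K=\operatorname{Tr}_Ga'a'^\dagger$. Since $W^\dagger|\psi\rangle=\mathbb F_{E'E}|\psi\rangle$, we have $\operatorname{Tr}_GW^\dagger\rho_BW=\rho_{E'}=\operatorname{Tr}_G\rho_B$. Both $L^\dagger L$ and $K^\dagger K$ are therefore projectors on $\operatorname{Re}z=1$, and $T$ is a witness. Differentiation at zero gives (9) with $u=H(B)-H(E)=H(B)-H(AB)$. ∎

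## IV. Non-asymptotic one-way distillation and quantum capacity

### A. Protocols

A *private state* of key size $M$ has the form $W(\Phi^M\otimes\omega_{A'B'})W^\dagger$, where $W=\sum_{i,j}|ij\rangle\langle ij|\otimes W^{ij}_{A'B'}$ is unitary [19]. Taking $A'B'$ trivial gives $\Phi^M$.

An $(n,M,\varepsilon)$ protocol for a state $\rho$ applies a 1W-LOCC channel to $\rho^{\otimes n}$ and reaches fidelity at least $1-\varepsilon$ with some private state of key size $M$. In a protocol for a channel, Alice first prepares any state on $RA^n$ and sends $A^n$ through $\mathcal N^{\otimes n}$. Her state may be taken pure, and forward messages may be postponed to the end. These protocols include entanglement transmission, entanglement generation, and, after purification, private communication [19].

In a protocol with a *$k$-extendible side channel*, Alice uses $\mathcal N^{\otimes n}\otimes\mathcal A$, where $\mathcal A$ is any $k$-extendible channel from her to Bob. This covers post-processing by the subclass of $k$-extendible channels described at the end of [1, Section III B]. For $k=2$ it covers the symmetric side channels of [7], which define the capacity $Q_{\rm ss}$.

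### B. A semidefinite one-shot bound

**Definition 4.** Let $\mathcal S_M$ be the set of $Z_{BE}\ge0$ for which some $\tau_E$ satisfies

$$
\operatorname{Tr}\tau\le1,\qquad Z_E\le\tau,\qquad\pm Z^\Gamma\le\frac1MI_B\otimes\tau. \tag{12}
$$

Define

$$
f_M(\rho):=\max_{Z\in\mathcal S_M}F(\rho_{BE},Z),\qquad f_M(\mathcal N):=\max_{Z\in\mathcal S_M}\operatorname{Tr}\Pi Z.
$$

Both $\sqrt{f_M(\rho)}$ and $f_M(\mathcal N)$ are semidefinite programs. Conjugation by a contraction on $B$ or on $E$ preserves $\mathcal S_M$, so the choice of purification is immaterial.

For a state $\xi$ supported on $\Pi$, we have $F(\xi,Z)=F(\xi,\Pi Z\Pi)\le\operatorname{Tr}\Pi Z$, with equality when $\xi\propto\Pi Z\Pi$. Therefore

$$
f_M(\mathcal N)=\max_{\psi_{RA}\text{ pure}}f_M(\mathcal N(\psi)). \tag{13}
$$

The last condition in (12) gives $Z^\Gamma=\sqrt\tau X\sqrt\tau/M$ with $\|X\|\le1$. By (5), $w_1(Z)\le1/M$. Since $\|Z\|_1\le1$, (8) yields

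$$
w_\theta(Z)\le M^{-\theta}\qquad(Z\in\mathcal S_M). \tag{14}
$$

**Theorem 1.** Let $\rho_{AB}$ and $\mathcal N$ be finite dimensional, and let $0\le\varepsilon<1$.

(a) Every $(1,M,\varepsilon)$ protocol without a side channel satisfies $1-\varepsilon\le f_M(\rho)$ or $1-\varepsilon\le f_M(\mathcal N)$, respectively.

(b) The inequality $1-\varepsilon\le f_M(\rho)$ implies $-\log c_{M,k}\le E_k^\varepsilon(A;B)_\rho$ for every $k\ge2$. Likewise, $1-\varepsilon\le f_M(\mathcal N)$ implies (1) for every $k\ge2$.

*Proof.* By (13), it suffices to treat states.

(a) In a purified private state, Bob and the environment hold $\frac1M\sum_i|i\rangle\langle i|\otimes\omega^i_{B'E}$, and all $\omega^i_E$ equal one state $\tau$. By (3), $\pm(\omega^i)^\Gamma\le I\otimes\tau$, so this marginal lies in $\mathcal S_M$. Uhlmann's theorem and monotonicity of fidelity show that the output of the protocol has $f_M\ge1-\varepsilon$.

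It remains to show that $f_M$ does not increase in the three steps of Section III C. We pull a feasible $Z$ backwards through them.

For step 3, let $B_2$ be the factor passed to the environment. Applying (3) to $B_2$ shows that the same $Z$ is feasible before the step, with $\operatorname{Tr}_{B_2}\tau$ in place of $\tau$.

For step 2, replace $Z$ by $W^\dagger ZW$. This preserves feasibility and fidelity.

For step 1, replace $Z$ by

$$
Z'=\operatorname{Tr}_{YY'A_2}\Delta Z\Delta=\sum_y\operatorname{Tr}_{A_2}\langle yy|Z|yy\rangle.
$$

It satisfies (12) with $\operatorname{Tr}_{Y'A_2}\tau$. Compression by $\Delta$ preserves the fidelity, and the partial trace cannot decrease it.

(b) Let $\sigma$ be $k$-extendible. Lemma 2 and (14) give

$$
f_M(\sigma)\le\max_{Z\in\mathcal S_M}\operatorname{Tr}PZ\le c_{M,k}. \tag{15}
$$

Fix $\mu>0$ and put $\Xi=(\mu\rho-\sigma)_+$. Purify $\sigma+\Xi$ by $|\chi\rangle=|\sigma\rangle\oplus|\Xi\rangle$, with environment $E_0\oplus E_1$. Because $\mu\rho\le\sigma+\Xi$, there is a contraction $e:E_0\oplus E_1\to E$ with $e|\chi\rangle=\sqrt\mu\,|\psi\rangle$.

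Let $(Z,\tau)$ be optimal for $\rho$. Enlarging $A$ if necessary, choose a purification $|\phi\rangle$ of $Z$ with $|\langle\phi|\psi\rangle|^2=f_M(\rho)$. Write $e^\dagger|\phi\rangle=|\phi_0\rangle\oplus|\phi_1\rangle$. Let $t_0,t_1$ be the traces of the diagonal blocks of $e^\dagger\tau e$, so that $t_0+t_1\le1$.

By (12), the $BE_0$ marginal of $\phi_0$ lies in $t_0\mathcal S_M$, and $\|\phi_1\|^2\le t_1$. Using (15) and then Cauchy–Schwarz,

$$
\sqrt{\mu f_M(\rho)}\le|\langle\phi_0|\sigma\rangle|+|\langle\phi_1|\Xi\rangle|\le\sqrt{t_0c_{M,k}}+\sqrt{t_1\operatorname{Tr}\Xi}\le\sqrt{c_{M,k}+\operatorname{Tr}\Xi}.
$$

Thus $\mu(1-\varepsilon)-\operatorname{Tr}\Xi\le c_{M,k}$ for every $\mu$. By (2), $D_h^\varepsilon(\rho\|\sigma)\ge-\log c_{M,k}$. ∎

### C. A single-letter bound

**Theorem 2.** Let $\mathcal N_{A\to B}$ be a finite-dimensional channel. Every $(n,M,\varepsilon)$ protocol with a $k$-extendible side channel and $\varepsilon<1-1/k$ satisfies

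$$
\log M\le nU(\mathcal N)+5\sqrt{n|B|\ell}+\ell,\qquad\ell=-\log\Big(1-\frac{k}{k-1}\varepsilon\Big). \tag{16}
$$

Without a side channel, (16) holds for every $\varepsilon<1$ with $\ell=-\log(1-\varepsilon)$.

For a finite-dimensional state $\rho$ and fixed $\varepsilon<1$, every $(n,M,\varepsilon)$ protocol satisfies $\log M\le nU(A;B)_\rho+O(\sqrt n)$, with a constant depending on $\rho$ and $\varepsilon$.

*Proof.* Take $P$ and $N$ from Lemma 2 for the side channel $\mathcal A$. Since $N$ is a constant witness, $\|N\|_{[\theta]}\le1$. Apply Theorem 1(a) to $\mathcal N^{\otimes n}\otimes\mathcal A$. By (7), (14), and Lemma 3,

$$
1-\varepsilon\le\max_{Z\in\mathcal S_M}\operatorname{Tr}[(\Pi^{\otimes n}\otimes P)Z]\le\frac1k+\Big(1-\frac1k\Big)M^{-\theta}\|\Pi\|_{[\theta]}^n.
$$

Equivalently, $2^{-\ell}\le M^{-\theta}\|\Pi\|_{[\theta]}^n$. Without a side channel, the same inequality follows by omitting $P$. Proposition 1 now gives

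$$
\log M\le nU(\mathcal N)+a\theta+\ell/\theta,\qquad a=4n|B|/\ln2.
$$

Choose $1/\theta=1+\sqrt{a/\ell}$, or let $\theta\downarrow0$ if $\ell=0$. The last two terms sum to at most $2\sqrt{a\ell}+\ell$, which proves (16).

For a state, write $U=U(A;B)_\rho$ and let $\Pi$ project onto the support of $\rho_{BE}$. Choose a Hermitian $X$ with $\|X\|_{[\theta]}\le1$ and $\operatorname{Tr}\rho_{BE}X\ge2^{-\theta U}$, and set $Y=\Pi X\Pi$. Then $\Pi-Y\ge0$ and $\operatorname{Tr}\rho_{BE}(\Pi-Y)\le\theta U\ln2$.

Since $\rho_{BE}$ is bounded below on its support, $\|\Pi-Y\|=O(\theta)$. For small $\theta$, therefore, $Y$ is positive definite on that support, and

$$
\operatorname{Tr}\rho_{BE}Y^{-1}\le2^{\theta U+O(\theta^2)}.
$$

Lemma 4 gives $\|Y\|_{[\theta]}\le2^{O(\theta^2)}$. By Cauchy–Schwarz and (14), every $Z\in\mathcal S_M$ satisfies

$$
F(\rho_{BE}^{\otimes n},Z)\le(\operatorname{Tr}\rho_{BE}Y^{-1})^n\operatorname{Tr}ZY^{\otimes n}\le M^{-\theta}2^{n\theta U+O(n\theta^2)}.
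$$

Apply Theorem 1(a) and take $\theta$ proportional to $n^{-1/2}$. ∎

**Corollary 1.** The quantum capacity $Q$, the private capacity, and $Q_{\rm ss}$ of a finite-dimensional channel $\mathcal N$ are at most $U(\mathcal N)$, with equality if $\mathcal N$ is degradable or antidegradable. If $\mathcal N=\mathcal D\circ\mathcal M\circ\mathcal E$ with $\mathcal M$ degradable and of any finite dimension, then $U(\mathcal N)\le Q(\mathcal M)$.

*Proof.* The upper bounds follow from (16). Each of these capacities is at least the maximum coherent information [20]. Propositions 3(b) and 2(c) give the equalities, and Proposition 2(a) gives the last claim. ∎

**Remark 1.** The bipartite $k$-extendible channels of [1] are the marginals of permutation-covariant channels on $AB_1\cdots B_k$. If all of them are allowed as post-processing, no finite rate bound holds even for a noiseless qubit.

To see this, let $d=2^n$ and $\Lambda_i=\frac d{d+k-1}\Phi^d_{AB_i}$. Since $\|\Phi^d_{AB_i}\Phi^d_{AB_j}\|=1/d$ for $i\ne j$, we have $\sum_i\Lambda_i\le I$. Complete these operators to a measurement. On outcome $i$, prepare $\Phi^M$ between Alice and the $i$th receiver, and make all other outputs maximally mixed. On the remaining outcome, make every output maximally mixed. The output of Alice and the first receiver depends only on the input $AB_1$. This defines a $k$-extendible channel that converts $\Phi^d$ to $\Phi^M$ with fidelity at least $d/(d+k-1)$, for every $M$.

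## V. Examples

### A. Pauli and depolarizing channels

**Proposition 4.** Let $\mathcal P(\rho)=\sum_{i=0}^3p_i\sigma_i\rho\sigma_i$ be a qubit Pauli channel with all $p_i>0$ and $\sqrt{p_0}>\sum_{i=1}^3\sqrt{p_i}$. Let $\mu>0$ solve $\sqrt{p_0+\mu}=\sum_{i=1}^3\sqrt{p_i+\mu}$. Then

$$
U(\mathcal P)\le\frac2{\ln2}\Big[p_0\operatorname{arsinh}\sqrt{\frac\mu{p_0}}-\sum_{i=1}^3p_i\operatorname{arsinh}\sqrt{\frac\mu{p_i}}\Big]. \tag{17}
$$

*Proof.* A solution $\mu$ exists by the intermediate value theorem. Let $E=B'C$ consist of two qubits, with Bell basis $|\Phi_i\rangle=(\sigma_i\otimes I)|\Phi^2\rangle$. The isometries $J_i=\sigma_i\otimes|\Phi_i\rangle$ identify $BE$ with $A\otimes\mathbb C^4$. Under this identification, $V=I\otimes v$ with $v_i=\sqrt{p_i}$.

We have $J_i^\dagger\mathbb F_{BB'}J_j=\frac12\sigma_i\sigma_j\sigma_i\sigma_j$. The swap therefore acts only on $\mathbb C^4$, as

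$$
\mathbb F=I-\tfrac12ss^T,\qquad s=(-1,1,1,1)^T.
$$

Put $x_i=\operatorname{arsinh}\sqrt{\mu/p_i}$ and $D=\sum_ie^{2s_ix_i}|\Phi_i\rangle\langle\Phi_i|$. We show that $S=D^{-1/2}\mathbb FD^{-1/2}$ is a contraction fixing $v$.

First, $(D^{\pm1/2}v)_i=\sqrt{p_i+\mu}\pm s_i\sqrt\mu$. The equation for $\mu$ gives $s^TD^{-1/2}v=-4\sqrt\mu$. Hence $\mathbb FD^{-1/2}v=D^{1/2}v$, that is, $Sv=v$.

Next, $S\le D^{-1}$, and on $\mathbb C^4$ the matrix $D^{-1}$ has exactly one eigenvalue that is at least one. The eigenvalue one of $S$ is therefore its largest.

Finally, $S\ge-I$ is equivalent to $D+I\ge\frac12ss^T$, and hence to $\sum_i(1+e^{2s_ix_i})^{-1}\le2$. The terms $i=0,1$ sum to at most one because $x_0\le x_1$. Each remaining term is at most $1/2$.

Since $D$ acts only on $E$, it follows that

$$
T(z)=D^{z/2}SD^{z/2}=D^{(z-1)/2}\,\mathbb F\,D^{(z-1)/2}
$$

is a witness. For every input, its expectation at $\theta$ is $1+2\theta\sum_ip_is_ix_i+O(\theta^2)$. Now apply (9). ∎

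For the depolarizing channel, $p_0=1-p$ and $p_i=p/3$, so $\mu=(1-4p)/8$. For $0<p<1/4$ we obtain

$$
Q_{\rm ss}\le U\le\frac2{\ln2}\Big[(1-p)\operatorname{arsinh}\sqrt{\frac{1-4p}{8(1-p)}}-p\operatorname{arsinh}\sqrt{\frac{3(1-4p)}{8p}}\Big]. \tag{18}
$$

At $p=0.10,\ 0.15,\ 0.20$ the right side is approximately $0.395,\ 0.208,\ 0.072$.

To find its behavior near $p=1/4$, use

$$
q\operatorname{arsinh}\sqrt{\mu/q}=\sqrt{\mu(q+\mu)}-\tfrac23\mu^{3/2}q^{-1/2}+O(\mu^{5/2}).
$$

The leading terms cancel in (17), so (18) is asymptotic to $[\frac23(1-4p)]^{3/2}/\ln2$. The convex-hull bounds of [7–9] reach zero only linearly.

For the unassisted capacity, Mao and Fang [21] determine the exact value for $p\le0.043$ and also give bounds at high noise. We claim no improvement on those results. The point of (18) is that it also holds with side channels.

### B. Erasure channel

We now separate Theorem 1 from the whole family (1). Consider the qubit erasure channel with erasure probability $2/3$. It is three-extendible, so the proof of Theorem 3 below shows that Theorem 1 forces $\log M=O(\log n)$ at every fixed $\varepsilon<1$.

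**Proposition 5.** Fix $\varepsilon\in(31/32,1)$. For $n$ uses of this channel and all sufficiently large $n$, inequality (1) holds for every $k\ge2$ with $M=\lfloor2^{n/32}\rfloor$.

*Proof.* Use $n$ Bell pairs as input. Let $\Lambda$ be the projector that accepts when at least $n/4$ positions are unerased and each unerased position holds $\Phi^2$. It accepts the output with probability tending to one.

For a $k$-extendible $\sigma$, we have $k\operatorname{Tr}\Lambda\sigma\le\|\sum_i\Lambda_i\|$, where $\Lambda_i$ is the test with the $i$th receiver. This sum is block diagonal in the unerased sets $S_1,\dots,S_k$. Fix a block, and discard the indices with $|S_i|<n/4$. For $i\ne j$, $\|\Lambda_i\Lambda_j\|\le2^{-|S_i\cap S_j|}$.

All matrix entries are nonnegative, so the largest eigenvalue $\lambda$ of the sum has a nonnegative unit eigenvector $\phi$. The matrix $g_{ij}=\langle\phi|\Lambda_i\Lambda_j|\phi\rangle$ is positive semidefinite and entrywise nonnegative. Its trace is $\lambda$, and its entries sum to $\lambda^2$.

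The matrix $|S_i\cap S_j|/n-|S_i||S_j|/n^2$ is a covariance matrix, and so is positive semidefinite. Consequently

$$
\frac{\lambda^2}{16}\le\sum_{i,j}g_{ij}\frac{|S_i\cap S_j|}n\le\lambda+\frac{\lambda^2}{32}+(k-1)2^{-n/32}\lambda.
$$

The three terms on the right come from the diagonal, from pairs with $|S_i\cap S_j|\le n/32$, and from the remaining pairs, for which $g_{ij}\le2^{-n/32}\sqrt{g_{ii}g_{jj}}$. Thus $\lambda\le32k\,c_{M,k}$. For large $n$, the test $\Lambda/32$ is feasible in (2), and it proves (1). ∎

## VI. Strong converse for $k$-extendible channels

For a $k$-extendible channel, [1, Corollary 3] bounds $\log M$ by a constant when $\varepsilon<1-1/k$. For larger fixed errors, [3, Proposition 2] gives $O(\sqrt n\log n)$, and Theorem 2 gives $O(\sqrt n)$. When $k\ge3$, a much smaller bound holds. Erasure channels are studied in detail in [22, 23]. The following statement needs no structure beyond extendibility.

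**Theorem 3.** Let $\mathcal N_{A\to B}$ be finite dimensional and $k$-extendible, with $k\ge3$. Every $(n,M,\varepsilon)$ protocol without a side channel, with $\varepsilon<1$, satisfies

$$
\log M\le\max\Big\{1,\frac{\log(n|B|)}{\log(k-1)}\Big\}\log\frac1{1-\varepsilon}+\log e.
$$

*Proof.* Put $r=1/(k-1)<1$. In Lemma 2, $N=P-r(I-P)$. For $0<\theta\le1$, define

$$
T(z)=P+g(z)(I-P),\qquad g(z)=\frac{\zeta-r}{1-r\zeta},\qquad\zeta=r^{z/\theta}.
$$

Then $|g|\le1$ on the strip, and $T(\theta)=P$. On $\operatorname{Re}z=1$ we have $|\zeta|=r^{1/\theta}\le r$, and so

$$
|g+r|=\frac{|\zeta|(1-r^2)}{|1-r\zeta|}\le r^{1/\theta}.
$$

By Lemma 1(b), $\|T(1+it)\|_{\rm sw}\le1+|B|r^{1/\theta}$. Hence $\|P\|_{[\theta]}\le(1+|B|r^{1/\theta})^\theta$. Theorem 1(a), the inequality $\Pi\le P$, and (14) give

$$
1-\varepsilon\le f_M(\mathcal N^{\otimes n})\le\big[(1+|B|r^{1/\theta})^n/M\big]^\theta.
$$

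Let $1/\theta$ be the maximum in the statement. Then $|B|r^{1/\theta}\le1/n$, and the result follows. ∎

The order $\log n$ is attained. Take the qubit erasure channel with survival probability $1/k$, and send $n^{-1/2}\sum_j|j\rangle_R|e_j\rangle$, where $e_j$ is the string with a single one at position $j$. Given the unerased set $S$, Bob coherently maps $|e_j\rangle$ to $|j\rangle$ for $j\in S$. The fidelity with $\Phi^n$ is at least $\mathbb E[(|S|/n)^2]\ge k^{-2}$. Thus $M=n$ is achievable at $\varepsilon=1-k^{-2}$.

## VII. Conclusions

For finite-dimensional systems and forward classical communication, one semidefinite constraint on the state of Bob and the environment implies every $k$-extendibility bound (1). Interpolating the associated norm gives an additive, computable capacity bound that is never weaker than squashed entanglement or degradable extensions.

Three questions remain open here. We do not know whether (17) is an equality. We do not know which channels, besides the degradable and antidegradable ones, satisfy $U=Q_{\rm ss}$. Finally, $U$ is positive on every channel that is not antidegradable, including those with a positive partial transpose. For unassisted communication, it would be useful to combine the swap norm with the Rains constraint.

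## Appendix: Computing the interpolated unextendibility of a channel

**Proposition 6.** For a finite-dimensional channel $\mathcal N_{A\to B}$ and $0<\delta<1$, the value $U(\mathcal N)$ is determined within $\delta$ by a semidefinite program of size polynomial in $|A|$, $|B|$, and $1/\delta$.

*Proof.* Take $|E|\le|A||B|$ and $\theta\le1/(4|B|)$. Set

$$
\eta=\theta^2,\qquad\Omega=2/\eta,\qquad J=\lceil\theta^{-6}\rceil,\qquad G=\lceil J/\eta\rceil.
$$

The variables are the coefficients of $T(z)=\sum_{|j|\le J}T_je^{2\pi jz/\Omega}$. Impose $\|T(it)\|\le1$ and $\|T(1+it)\|_{\rm sw}\le1$ at the points $t=m\Omega/G$, for $0\le m<G$. Maximize the least eigenvalue of the Hermitian part of $V^\dagger T(\theta)V$. By (4), this is a semidefinite program. We show that its value is $\lambda_\theta+O(\eta)$, where all implied constants are absolute.

*Upper bound.* Bernstein's inequality bounds the derivative of a trigonometric polynomial of degree $J$ and period $\Omega$ by $2\pi J/\Omega$ times its supremum. It holds in any norm, as one sees by applying linear functionals. Every $t$ is within $\Omega/(2G)$ of a grid point modulo $\Omega$. Hence $(1-\pi J/G)T$ is a witness whenever $T$ is feasible, and the value is at most $\lambda_\theta+O(\eta)$.

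*Lower bound.* Let $T$ be any witness, and periodize it:

$$
\tilde T(z)=\sum_{m\in\mathbb Z}e^{\eta(z+im\Omega-\theta)^2}\,T(z+im\Omega).
$$

For $|\operatorname{Im}z|\le\Omega/2$, the weight with $m=0$ has modulus at most $e^\eta$. The other weights have total modulus at most $2e^\eta\sum_{m\ge1}e^{-m^2/\eta}=O(\eta)$. After division by $1+O(\eta)$, the function $\tilde T$ is therefore a witness of period $i\Omega$ with $\|\tilde T(\theta)-T(\theta)\|=O(\eta)$.

Now take its Fejér mean of degree $J$ in the imaginary direction. This is an average of vertical translates, so it is a witness. By the Laurent expansion of $\tilde T$ in $e^{2\pi z/\Omega}$, it has the form required by the program. Cauchy's estimate shows that $\tilde T$ is $(1/\theta)$-Lipschitz on $\operatorname{Re}z=\theta$, and the Fejér kernel has first absolute moment $O(\Omega\log J/J)$. The value at $\theta$ thus changes by $O(\Omega\log J/(\theta J))=O(\eta)$. This proves the lower bound.

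Since $\lambda_\theta\ge|B|^{-\theta}\ge1/2$, the program determines $U_\theta(\mathcal N)$ within $O(\theta)$. By (11), it determines $U(\mathcal N)$ within $O(\theta|B|)$. It suffices to take $\theta$ to be a small constant multiple of $\delta/|B|$. ∎
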